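# Maximal elements, excess demand functions and the number of households

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many households are needed to generate a given excess demand function on a compact set of strictly positive prices when preferences need not be transitive. Preferences are complete, continuous and strictly monotone, with convex strict upper contour sets. With transitivity, one needs in general as many households as goods. Without it, and for any number of goods, we show that two households generate every Lipschitz excess demand function and at most four generate every continuous one. The number two is optimal. We do not know whether four is. The proof combines a variational inequality description of maximal elements with a topological result: for $n\ge4$, every continuous map from a compact subset of $\mathbb R^n$ to $\mathbb R^n$ is a sum of four homeomorphisms of $\mathbb R^n$.

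**Keywords:** Excess demand, Intransitive preferences, Maximal problem, Variational inequality, Kolmogorov superposition.

**JEL Classification:** C61, D11, D51.

## 1 Introduction

In this paper we measure how much aggregate behavior a small exchange economy can display when its households choose maximal elements of possibly intransitive preferences.

Donato and Villanacci [6] give conditions under which maximal elements are exactly the solutions to a variational inequality, whose operator is built from the normal cones to the strict upper contour sets. They use this description to prove that equilibria exist. It can also be read in the opposite direction. If the normal cone at an interior bundle is a ray, the inequality recovers the price from the bundle. Hence demand is invertible, and no other restriction on it is apparent. This suggests a question: *how many such households does it take to generate an arbitrary excess demand function?*

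For classical households and $C$ goods the answer is $C$. After the work of Sonnenschein [19] and Mantel [13], Debreu [5] proved that $C$ households suffice on compact sets of strictly positive prices, and that fewer do not. His construction also works in the larger class of [6], so it gives the upper bound $C$ there. To our knowledge, no smaller bound was available.

We show that the dependence on $C$ comes from transitivity. Consider households on $\mathbb R^C_+$ with complete, continuous, strictly monotone preferences and convex strict upper contour sets. On any compact set of strictly positive prices, the following statements hold (Theorem 11).

1. Two households generate any given Lipschitz excess demand function.
2. $\min\{C,4\}$ households generate any given continuous one.
3. If $C\ge5$, three households generate a residual set of continuous ones.

If the normalized price set has nonempty interior, one household is not enough in the first statement, and transitivity of the strict preference raises the required number to $C$ (Proposition 12). We also show that every nonempty compact set of normalized, strictly positive prices is the equilibrium price set of an economy with two such households (Theorem 13).

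The second statement is the difficult one. A Lipschitz map becomes invertible when a large multiple of the identity is added to it, but a continuous map in general does not. We use instead a construction in the spirit of Kolmogorov's superposition theorem.

Section 2 identifies two families of individual demand functions. Section 3 proves the result on sums of homeomorphisms. Section 4 contains the economic theorems, and Section 5 compares them with the literature. The Appendix states two standard results that we use.

## 2 Individual demand and an associated Variational Inequality problem

There are $C\ge2$ goods. We put $n=C-1$ and $X=\mathbb R^C_+$. The Euclidean norm is $|\cdot|$. A net trade is written $(y,w)\in\mathbb R^n\times\mathbb R$.

**Definition 1** *A household is a pair $(e,P)$, with endowment $e\in\mathbb R^C_{++}$ and strict preference $P:X\rightrightarrows X$. Its budget set is $\beta(p)=\{x\in X:\langle p,x-e\rangle\le0\}$. For $K\subseteq X$, the set of maximal elements is*
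$$M(K,P)=\{x\in K:P(x)\cap K=\varnothing\}.$$

We call a household *admissible* if it satisfies the following conditions.

**Assumptions**

(i) The graph of $P$ is open in $X\times X$.

(ii) $P$ is convex valued.

(iii) (Asymmetry) If $x'\in P(x)$, then $x\notin P(x')$.

(iv) (Strict monotonicity) If $x'\ge x$ and $x'\ne x$, then $x'\in P(x)$.

**Remark 2** Define $x'\succeq x$ to mean $x\notin P(x')$. This relation is complete and continuous, and its strict part is $P$. Admissible households satisfy all the assumptions of [6, Section 4.1]. In particular, (i) and (iv) give lower semicontinuity, nonsatiation and the two conditions (iii) and (vii\*) of that paper. We make no use of the consumption externalities allowed there.

From now on, $Q$ is a nonempty compact subset of $\mathbb R^n_{++}$, and $p_q=(q,1)$. By Walras' law, an excess demand function on $Q$ has the form
$$z_f(q)=\big(f(q),-\langle q,f(q)\rangle\big),\qquad f:Q\to\mathbb R^n.$$
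It is continuous, or Lipschitz, exactly when $f$ is.

**Definition 3** *The households $(e_h,P_h)$, $h=1,\dots,H$, generate $f$ on $Q$ if*
$$\sum_{h=1}^H\big(M(\beta_h(p_q),P_h)-e_h\big)=\{z_f(q)\}\qquad\text{for every }q\in Q.$$

Thus each household must have exactly one maximal element at each of these prices. The main result of this section is the following.

**Proposition 4** *Each of the following functions is generated on $Q$ by one admissible household.*

1. *$f(q)=\alpha(q)+\bar y$, where $\alpha$ is a homeomorphism of $\mathbb R^n$ such that $\alpha-\mu\,\mathrm{id}$ is bounded for some real $\mu\ne0$, and $\bar y\in\mathbb R^n$ is any vector whose norm exceeds a constant depending only on $\alpha$ and $Q$.*
2. *$f(q)=\nu(q)(q^*-q)$, where $q^*\in\mathbb R^n\setminus Q$ and $\nu:Q\to\mathbb R_{++}$ is continuous.*

The proof rests on two preliminary results.

**Proposition 5** *Let $g:X\to\mathbb R^C_{++}$ be continuous and let $D\subseteq X$ be bounded. There exists $P$ satisfying (i)–(iv) such that, for every convex $K\subseteq X$ and every $x\in K\cap D$,*
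$$x\in M(K,P)\iff\langle g(x),x'-x\rangle\le0\quad\forall x'\in K.\tag{1}$$

**Proof.** Compose $g$ with the projection onto a box $[0,L]^C\supseteq D$. This leaves $g$ unchanged on $D$, so we may assume that $g$ is bounded and uniformly continuous. Define
$$\omega(t)=\sup\{|g(x)-g(x')|:|x-x'|\le t\},\qquad\theta(t)=\int_0^{4t}\omega(s)\,ds.$$
The function $\theta$ is convex and nondecreasing, $\theta(t)=o(t)$ as $t\downarrow0$, and $\theta(t/2)\ge t\,\omega(t)$. Let $d^+$ and $d^-$ be the positive and negative parts of a vector $d$, and put
$$P(x)=\big\{x'\in X:\langle g(x),x'-x\rangle>\theta\big(|(x'-x)^-|\big)\big\}.$$
Assumptions (i) and (iv) are immediate. Assumption (ii) holds because $d\mapsto|d^-|$ is convex.

Suppose that $x'\in P(x)$ and $x\in P(x')$, and let $d=x'-x$. Adding the two inequalities gives
$$|d|\,\omega(|d|)\ge\langle g(x)-g(x'),d\rangle>\theta(|d^-|)+\theta(|d^+|)\ge\theta(|d|/2)\ge|d|\,\omega(|d|),$$
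which is absurd. This proves (iii).

Finally, $x'\in P(x)$ implies $\langle g(x),x'-x\rangle>0$. Conversely, if $x'\in K$ satisfies this inequality, then $x+t(x'-x)\in P(x)\cap K$ for small $t>0$. Hence (1) holds. ■

**Remark 6** At an interior point $x\in D$, the normal cone to $P(x)$ is the ray through $-g(x)$. So at such points (1) is the problem GVI$(K,P)$ of [6].

Let $p\gg0$ and $x\in\beta(p)\cap D$. By (1), $x$ is maximal in $\beta(p)$ if and only if $\langle p,x-e\rangle=0$ and, for some $\lambda>0$,
$$g_c(x)\le\lambda p_c\ \text{ for every good }c,\quad\text{with equality if }x_c>0.\tag{2}$$

**Proposition 7** *Let $f:Q\to\mathbb R^n$ be given. Suppose that a continuous map $\gamma:\mathbb R^n\times\mathbb R\to\mathbb R^n$ has the following properties.*

*(A) For $q\in Q$ and $y\in\mathbb R^n$, we have $\gamma(y,-\langle q,y\rangle)=q$ if and only if $y=f(q)$.*

*(B) For each $i$, $\gamma_i(y,w)\to\mp\infty$ as $y_i\to\pm\infty$, uniformly in the other variables.*

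*Then one admissible household generates $f$ on $Q$.*

**Proof.** Choose $0<a<b$ with $Q\subseteq(a,b)^n$, and let $\Pi$ be the projection onto $[a,b]^n$. By (B), there is $T>0$ such that $\gamma_i\ge b$ when $y_i\le-T$, and $\gamma_i\le a$ when $y_i\ge T$. Put
$$e=(T,\dots,T,nbT),\qquad g(x)=\big(\Pi\gamma(x-e),1\big).$$
Apply Proposition 5 with $D=\bigcup_{q\in Q}\beta(p_q)$, and fix $q\in Q$.

Let $x=e+(y,w)$ be maximal in $\beta(p_q)$, so that $w=-\langle q,y\rangle$ and (2) holds. Suppose that $x_C=0$. Then $\langle q,y\rangle=nbT$, so $y_j\ge T$ for some $j$. For this good, $x_j>0$ and $g_j(x)=a$, whence $\lambda=a/q_j<1$. This contradicts $1=g_C(x)\le\lambda$. Therefore $x_C>0$ and $\lambda=1$.

If $x_i=0$ for some $i\le n$, then $y_i=-T$ and $g_i(x)=b>q_i$, contradicting (2). Hence $x\gg0$ and $\Pi\gamma(y,w)=q$. Since $q\in(a,b)^n$, we get $\gamma(y,w)=q$, and (A) gives $y=f(q)$.

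Conversely, let $(y,w)=z_f(q)$. Then $\gamma(y,w)=q$, which forces $|y_i|<T$ for all $i$, and so $w>-nbT$. Thus $x=e+(y,w)$ belongs to $X$ and $g(x)=p_q$. By (2), $x$ is maximal. ■

**Proof of Proposition 4.** In each case we construct $\gamma$ as in Proposition 7.

1\. Let $\psi=\alpha^{-1}$ and $\lambda=1/\mu$. There is a constant $B$ such that $|\psi(u)-\lambda u|\le B$ for all $u$. Let $\rho=\max_Q|q|$, choose $r$ with $|\lambda|r>B+3\rho$, and assume $|\bar y|>3r$.

For $y\ne0$ put $R_y=I-\delta\,yy^{\top}/|y|^2$. We choose $\delta\in\{0,2\}$ so that the orthogonal matrices $-\operatorname{sgn}(\lambda)R_y$ have determinant $1$. Let $O:[3,\infty)\to SO(n)$ be a continuous path with $O(3)=-\operatorname{sgn}(\lambda)R_{\bar y}$ and $O(\tau)=I$ for $\tau\ge4$.

Write $u=y-\bar y$ and $\tau=|u|/r$. Let $\tilde w$ be $w$ truncated to the interval $[-\rho|y|,\rho|y|]$. For $\tau\le2$ we have $y\neq0$, and we put
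$$\gamma^0(y,w)=R_y\psi(u)-\delta\,\tilde w\,y/|y|^2.$$
Then $|\gamma^0-\lambda R_yu|\le B+2\rho$, and
$$\gamma^0(y,-\langle q,y\rangle)-q=R_y\big(\psi(u)-q\big)\qquad\forall q\in Q.\tag{3}$$
Define
$$\gamma(y,w)=\begin{cases}\gamma^0(y,w)&\text{if }\tau\le1,\\ (2-\tau)\gamma^0(y,w)+(\tau-1)\lambda R_yu&\text{if }1\le\tau\le2,\\ \lambda R_{\bar y+(3-\tau)u}\,u&\text{if }2\le\tau\le3,\\ -|\lambda|\,O(\tau)u&\text{if }\tau\ge3.\end{cases}$$
This map is well defined and continuous. It equals $-|\lambda|(y-\bar y)$ for $\tau\ge4$, so (B) holds.

For $\tau\ge1$ we have $|\gamma|\ge|\lambda|r-B-2\rho>\rho$, so $\gamma$ takes no value in $Q$ there. For $\tau<1$, (3) shows that $\gamma(y,-\langle q,y\rangle)=q$ exactly when $u=\alpha(q)$. Moreover, $|\lambda\alpha(q)|\le\rho+B$, so $|\alpha(q)|<r$. This proves (A).

2\. Extend $\nu$ to a continuous function on $\mathbb R^n$ with values in $[\min_Q\nu,\max_Q\nu]$. Put $\gamma(0,w)=q^*$ and, for $y\ne0$,
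$$k(y,w)=q^*-\frac{\langle q^*,y\rangle+w}{|y|^2}\,y,\qquad\gamma(y,w)=q^*-\frac{y}{\nu(k(y,w))}.$$
The bounds on $\nu$ give continuity and (B).

Fix $q\in Q$ and let $w=-\langle q,y\rangle$. Each of the two equations in (A) forces $y$ to be a nonzero multiple of $q^*-q$. For such $y$ we have $k(y,w)=q$, so $\gamma(y,w)=q^*-y/\nu(q)$. Hence the two equations are equivalent. ■

## 3 Sums of homeomorphisms

In this section $n\ge4$, and $Q$ may be any nonempty compact subset of $\mathbb R^n$. The space $\mathcal C(Q,\mathbb R^n)$ of continuous maps has the topology of uniform convergence.

**Theorem 8** *Let $n\ge4$.*

1. *Every $f\in\mathcal C(Q,\mathbb R^n)$ equals $\alpha_1+\alpha_2+\alpha_3+\alpha_4$ on $Q$, where the $\alpha_h$ are homeomorphisms of $\mathbb R^n$ at bounded distance from $\mathrm{id},\mathrm{id},-\mathrm{id},-\mathrm{id}$, respectively.*
2. *Every $f$ in a residual subset of $\mathcal C(Q,\mathbb R^n)$ equals $\alpha_1+\alpha_2+\alpha_3$ on $Q$, where the $\alpha_h$ are homeomorphisms of $\mathbb R^n$ at bounded distance from $\mathrm{id},\mathrm{id},-2\,\mathrm{id}$, respectively.*

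We first show that three homeomorphisms can absorb almost all of a given error, while moving by at most a fixed multiple of that error. Meanwhile a fourth can be kept still, which protects its injectivity in the limit.

Let $\mathcal B$ be the group of bi-Lipschitz bijections of $\mathbb R^n$. Fix a basis $v^1,\dots,v^n$ of $\mathbb R^n$ such that the coordinates of each $v^j$ are nonzero and have pairwise irrational ratios. Almost every basis has this property. Put
$$\Big|\sum_ju_jv^j\Big|_*=\max_j|u_j|,\qquad\|\varphi\|=\sup_{\mathbb R^n}|\varphi|_*,\qquad\|\varphi\|_Q=\sup_Q|\varphi|_*.$$
The word "coordinate" always refers to the standard basis.

**Proposition 9** *Let $v\in\{v^1,\dots,v^n\}$, $\alpha_1,\alpha_2,\alpha_3\in\mathcal B$ and $m,\eta>0$. Let $u:Q\to[-m,m]$ be continuous. There exist $\alpha_h'\in\mathcal B$ and $b_h:\mathbb R^n\to[-m,m]$, $h=1,2,3$, such that*
$$\big\|\alpha_h'-\alpha_h-\tfrac13b_hv\big\|\le\eta,\qquad\big|u-\tfrac13(b_1+b_2+b_3)\big|\le\tfrac89m+\eta\ \text{ on }Q.$$

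**Proof.** Choose $\varepsilon>0$ so small that the following two conditions hold.

(a) Every vector with all coordinates in $[-\varepsilon,\varepsilon]$ has $|\cdot|_*$ norm at most $\eta/2$.

(b) If $q,q'\in Q$ and, for some $h$, all coordinates of $\alpha_h(q)-\alpha_h(q')$ lie in $[-2\varepsilon,2\varepsilon]$, then $|u(q)-u(q')|<\eta$.

*Step 1. Three grids in general position.* Consider the $3n$ coordinate functions $\alpha_{h,i}$. Any $n+1$ of them define a Lipschitz map $Q\to\mathbb R^{n+1}$, whose image is a Lebesgue null set. Hence almost every $(s_{h,i})\in\mathbb R^{3n}$ has the following property: at each $q\in Q$, at most $n$ of the numbers $\alpha_{h,i}(q)-s_{h,i}$ lie in $\varepsilon\mathbb Z$.

Fix such a vector. The $(n+1)$-th smallest of the distances from these numbers to $\varepsilon\mathbb Z$ is a positive continuous function on $Q$. So, for some $\rho\in(0,\varepsilon/2)$, the functions
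$$t_h(q)=\#\big\{i:\operatorname{dist}(\alpha_{h,i}(q)-s_{h,i},\varepsilon\mathbb Z)<\rho\big\}$$
satisfy
$$t_1+t_2+t_3\le n\quad\text{on }Q.\tag{4}$$
Each $t_h$ is lower semicontinuous.

*Step 2. Flattening.* Let $\sigma:\mathbb R\to\mathbb R$ be the continuous function that equals $k\varepsilon$ on $[k\varepsilon+\rho,(k+1)\varepsilon-\rho]$ for each $k\in\mathbb Z$, and is affine on the remaining intervals. It is nondecreasing and Lipschitz, and $|\sigma(t)-t|\le\varepsilon$. Put
$$\Sigma_h(x)=\big(s_{h,i}+\sigma(x_i-s_{h,i})\big)_{i=1}^n,\qquad\bar\alpha_h=\Sigma_h\circ\alpha_h.$$
By (a), $\|\bar\alpha_h-\alpha_h\|\le\eta/2$. If the index $i$ is not counted in $t_h(q)$, then $\bar\alpha_{h,i}(q)\in s_{h,i}+\varepsilon\mathbb Z$.

Let $\pi$ be the orthogonal projection onto $v^\perp$, and let $\kappa=2m/(n-1)$. We claim that, for $q,q'\in Q$,
$$\pi\bar\alpha_h(q)=\pi\bar\alpha_h(q')\ \Longrightarrow\ u(q)-u(q')<\kappa\big(t_h(q)+t_h(q')\big)+\eta.\tag{5}$$
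If $\bar\alpha_h(q)=\bar\alpha_h(q')$, this follows from (b). Otherwise $\bar\alpha_h(q)-\bar\alpha_h(q')$ is a nonzero multiple of $v$, so at most one of its coordinates lies in $\varepsilon\mathbb Z$. Therefore at most one index is counted in neither $t_h(q)$ nor $t_h(q')$. This gives $t_h(q)+t_h(q')\ge n-1$, so the right-hand side in (5) exceeds $2m$. The claim follows.

*Step 3. Approximation of $u$.* Since $t_h$ is lower semicontinuous, the pairs $(q,q')$ violating the inequality in (5) form a compact set. By (5), $|\pi\bar\alpha_h(q)-\pi\bar\alpha_h(q')|$ is bounded away from zero on that set. Hence there is $L>0$ such that, for all $q,q'\in Q$,
$$u(q)-\kappa t_h(q)-\eta\le u(q')+\kappa t_h(q')+L\,|\pi\bar\alpha_h(q)-\pi\bar\alpha_h(q')|.\tag{6}$$
For $\xi\in v^\perp$, let $\varphi_h(\xi)$ be the truncation to $[-m,m]$ of
$$\inf_{q'\in Q}\big\{u(q')+\kappa t_h(q')+L\,|\xi-\pi\bar\alpha_h(q')|\big\}.$$
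The function $\varphi_h$ is Lipschitz. Put $b_h=\varphi_h\circ\pi\circ\bar\alpha_h$.

At $\xi=\pi\bar\alpha_h(q)$, the infimum is at most $u(q)+\kappa t_h(q)$, as the choice $q'=q$ shows. By (6), it is at least $u(q)-\kappa t_h(q)-\eta$. Truncation does not increase the distance from $u(q)$, so $|b_h-u|\le\kappa t_h+\eta$ on $Q$. From (4) and $n\ge4$ we obtain, on $Q$,
$$\big|u-\tfrac13(b_1+b_2+b_3)\big|\le\frac{2n}{3(n-1)}\,m+\eta\le\tfrac89m+\eta.$$

*Step 4. The new homeomorphisms.* The shear $S_h(x)=x+\frac13\varphi_h(\pi x)v$ belongs to $\mathcal B$, with inverse $x\mapsto x-\frac13\varphi_h(\pi x)v$. For $\tau\in(0,1)$, the map $\Sigma_h^\tau=(1-\tau)\Sigma_h+\tau\,\mathrm{id}$ also belongs to $\mathcal B$. As $\tau\downarrow0$, the map $S_h\circ\Sigma_h^\tau\circ\alpha_h$ converges uniformly on $\mathbb R^n$ to
$$S_h\circ\bar\alpha_h=\bar\alpha_h+\tfrac13b_hv.$$
For small $\tau$, the map $\alpha_h'=S_h\circ\Sigma_h^\tau\circ\alpha_h$ is therefore as required. ■

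**Proposition 10** *Let $\alpha_1,\alpha_2,\alpha_3\in\mathcal B$, $F\in\mathcal C(Q,\mathbb R^n)$ and $m>0$ satisfy $\|F-\sum_h\alpha_h\|_Q\le m$. For every $m'>0$ there exist $\alpha_1',\alpha_2',\alpha_3'\in\mathcal B$ such that*
$$\|\alpha_h'-\alpha_h\|\le10m,\qquad\Big\|F-\sum_h\alpha_h'\Big\|_Q\le m'.$$

**Proof.** Write $F-\sum_h\alpha_h=\sum_ju_jv^j$ on $Q$, so that $|u_j|\le m$. Let $\eta=m/(90(3n+1))$. Apply Proposition 9 successively to $(v^1,u_1),\dots,(v^n,u_n)$, each time starting from the three maps produced by the previous application.

In total, each map moves by at most $m/3+n\eta\le m$. The new error on $Q$ is at most
$$\tfrac89m+(3n+1)\eta=\tfrac9{10}m.$$
Repeat the procedure with $\frac9{10}m$ in place of $m$, and so on, until the error is at most $m'$. Each map moves by at most $m\sum_{k\ge0}(9/10)^k=10m$. ■

**Proof of Theorem 8.** For $\alpha\in\mathcal B$ put
$$\ell(\alpha)=\inf_{x\ne x'}\frac{|\alpha(x)-\alpha(x')|_*}{|x-x'|}>0.$$
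We begin with an observation. Let $\alpha:\mathbb R^n\to\mathbb R^n$ be continuous and at bounded distance from a nonzero multiple of the identity. Suppose that there are maps $\alpha^k\in\mathcal B$ with
$$\|\alpha-\alpha^k\|\le20\,\ell(\alpha^k)/k\quad\text{for infinitely many }k.\tag{7}$$
Then $\alpha(x)=\alpha(x')$ implies $|x-x'|\le40/k$ for those $k$, so $\alpha$ is injective. It is open by Proposition 14, and closed because it is proper. Hence $\alpha$ is a homeomorphism of $\mathbb R^n$.

1\. Start with $(\alpha_h^1)_{h=1}^4=(\mathrm{id},\mathrm{id},-\mathrm{id},-\mathrm{id})$ and $m_1=\|f\|_Q+1$. Suppose that $\alpha_h^k\in\mathcal B$ and $m_k>0$ satisfy $\|f-\sum_h\alpha_h^k\|_Q\le m_k$. Let $h(k)\in\{1,2,3,4\}$ be congruent to $k$ modulo $4$, and put
$$\alpha_{h(k)}^{k+1}=\alpha_{h(k)}^k,\qquad m_{k+1}=\min\big\{m_k/2,\ \ell(\alpha_{h(k)}^k)/k\big\}.$$
Apply Proposition 10 to the other three maps, with $F=f-\alpha_{h(k)}^k$ and $m'=m_{k+1}$. We obtain
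$$\|\alpha_h^{k+1}-\alpha_h^k\|\le10m_k,\qquad\Big\|f-\sum_h\alpha_h^{k+1}\Big\|_Q\le m_{k+1}.$$
Each sequence $(\alpha_h^k)_k$ converges uniformly to a continuous map $\alpha_h$ at bounded distance from $\alpha_h^1$, and $\sum_h\alpha_h=f$ on $Q$.

When $h=h(k)$, the map $\alpha_h^k$ does not move at step $k$. Therefore
$$\|\alpha_h-\alpha_h^k\|\le10\sum_{j\ge k+1}m_j\le20m_{k+1}\le20\,\ell(\alpha_h^k)/k.$$
So (7) holds for each of the four limits.

2\. By Proposition 15, it suffices to give a winning strategy for the second player in the Banach–Mazur game. Start with $(\alpha_h^0)_{h=1}^3=(\mathrm{id},\mathrm{id},-2\,\mathrm{id})$. The second player's move $V_k$ will be the open $\|\cdot\|_Q$ ball of some radius $m_k$ around $\sum_h\alpha_h^k$.

Given the first player's move $U_k$, choose $F_k\in U_k$. If $k=1$, put $m_0=\|F_1\|_Q+1$. In all cases $\|F_k-\sum_h\alpha_h^{k-1}\|_Q\le m_{k-1}$. Proposition 10 gives $\alpha_h^k\in\mathcal B$ with $\|\alpha_h^k-\alpha_h^{k-1}\|\le10m_{k-1}$ and $\sum_h\alpha_h^k\in U_k$. Choose $m_k>0$ so small that
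$$V_k\subseteq U_k,\qquad m_k\le m_{k-1}/2,\qquad m_k\le\min_h\ell(\alpha_h^k)/k.$$
The uniform limits $\alpha_h$ satisfy $\|\alpha_h-\alpha_h^k\|\le20m_k$, so they are homeomorphisms by (7). Any point of $\bigcap_kV_k$ equals $\sum_h\alpha_h$ on $Q$. ■

## 4 Aggregate excess demand in an exchange economy

### 4.1 The number of households

**Theorem 11** *Let $C\ge2$, $n=C-1$, and let $Q\subseteq\mathbb R^n_{++}$ be nonempty and compact.*

1. *Every Lipschitz $f:Q\to\mathbb R^n$ is generated on $Q$ by two admissible households.*
2. *Every continuous $f:Q\to\mathbb R^n$ is generated on $Q$ by $\min\{C,4\}$ admissible households.*
3. *If $C\ge5$, every $f$ in a residual subset of $\mathcal C(Q,\mathbb R^n)$ is generated on $Q$ by three admissible households.*

**Proof.** 1. Extend $f$ to a bounded Lipschitz map on $\mathbb R^n$, and let $\mu$ exceed its Lipschitz constant. By the contraction principle, $f-\mu\,\mathrm{id}$ is a homeomorphism. Write
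$$f=(f-\mu\,\mathrm{id}+\bar y)+(\mu\,\mathrm{id}-\bar y).$$
For $|\bar y|$ large, Proposition 4.1 applies to both terms.

2\. If $C\ge5$, take the four homeomorphisms of Theorem 8.1 and add to them $\bar y,\bar y,-\bar y,-\bar y$. For $|\bar y|$ large, Proposition 4.1 applies to each term.

If $C\le4$, choose a simplex in $\mathbb R^n$, with vertices $q^1,\dots,q^C$, whose interior contains $Q$ and $\{q+f(q):q\in Q\}$. Let $\nu_h(q)>0$ be the barycentric coordinates of $q+f(q)$. Then
$$f(q)=\sum_{h=1}^C\nu_h(q)(q^h-q),$$
and Proposition 4.2 applies to each term.

3\. Add $\bar y,\bar y,-2\bar y$ to the homeomorphisms of Theorem 8.2, and apply Proposition 4.1. ■

### 4.2 Lower bounds

**Proposition 12** *Suppose that $Q$ has nonempty interior.*

1. *Some polynomial map $f$ is not generated on $Q$ by any single household.*
2. *If $\bar q\in\operatorname{Int}Q$, the map $f(q)=q-\bar q$ is not generated on $Q$ by fewer than $C$ admissible households whose strict preferences are transitive.*

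**Proof.** 1. Choose distinct $q',q''\in Q$ whose midpoint $\hat q$ belongs to $Q$, and let
$$f(q)=|q-q'|^2|q-q''|^2(1,\dots,1).$$
If $(e,P)$ generates $f$, then $e$ is maximal in both $\beta(p_{q'})$ and $\beta(p_{q''})$. Their union contains $\beta(p_{\hat q})$, so $e$ is maximal in $\beta(p_{\hat q})$ as well. This contradicts $f(\hat q)\ne0$.

2\. We adapt the argument of Debreu [5]. Suppose that $H\le n$ such households generate $f$. By (iv), budget constraints bind, so the unique maximal element of household $h$ has the form
$$x_h(q)=e_h+\big(y_h(q),-\langle q,y_h(q)\rangle\big).$$
We first show that
$$x_h(\bar q)\in\beta_h(p_q)\ \Longrightarrow\ \langle p_{\bar q},x_h(q)-e_h\rangle\ge0.\tag{8}$$
Drop the index $h$, and put $\bar x=x(\bar q)$. If $\bar x=x(q)$, there is nothing to prove. Otherwise $\bar x$ is not maximal in $\beta(p_q)$, so the closure $K$ of $P(\bar x)\cap\beta(p_q)$ is nonempty and compact.

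There exists $\hat x\in M(K,P)$. If not, the open sets $\{x:x'\in P(x)\}$, $x'\in K$, would cover $K$. A finite subcover would then produce a cycle, contrary to transitivity and (iii).

Suppose that $x'\in P(\hat x)\cap\beta(p_q)$. By (i), $x'$ is preferred to some point of $P(\bar x)$ near $\hat x$. Transitivity gives $x'\in P(\bar x)$, so $x'\in K$, contradicting the choice of $\hat x$. Hence $\hat x$ is maximal in $\beta(p_q)$, that is, $\hat x=x(q)$. Thus $x(q)$ lies in the closure of $P(\bar x)$. Since $P(\bar x)$ does not meet $\beta(p_{\bar q})$, (8) follows.

The vectors $y_h(\bar q)$ sum to zero, so they span a space of dimension at most $n-1$. Choose $q\in Q\setminus\{\bar q\}$ with $q-\bar q$ orthogonal to all of them. Then $x_h(\bar q)\in\beta_h(p_q)$ for every $h$. Summing (8) over $h$ gives
$$0\le\langle p_{\bar q},z_f(q)\rangle=\langle\bar q-q,f(q)\rangle=-|q-\bar q|^2,$$
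a contradiction. ■

### 4.3 Equilibrium prices

As in [6], $p\in\mathbb R^C$ is an equilibrium price if there are $x_h\in M(\beta_h(p),P_h)$ with $\sum_h(x_h-e_h)=0$. Theorem 11 says nothing about prices outside $Q$. A direct use of Proposition 5 controls the whole equilibrium set.

**Theorem 13** *Let $E\subseteq\mathbb R^n_{++}$ be nonempty and compact. There is an economy with two admissible households whose set of equilibrium prices is exactly $\{t\,p_q:t>0,\ q\in E\}$.*

**Proof.** Fix $\bar q\in E$, and put $\chi(y)=\operatorname{dist}(\bar q-y,E)$. Let $\phi:\mathbb R\to\mathbb R_{++}$ be continuous, strictly increasing, and equal to the identity on all coordinates of points of $E$. We apply $\phi$ to vectors coordinatewise.

Give both households the same endowment $e$, so large that
$$e\pm\big(\bar q-q,-\langle q,\bar q-q\rangle\big)\gg0\qquad\forall q\in E.$$
Define their preferences by Proposition 5, with $D=\{x:0\le x\le2e\}$ and
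$$g_1\big(e+(y,w)\big)=\big(\phi(\bar q-y),1\big),\qquad g_2\big(e-(y,w)\big)=\big(\phi(\bar q-y+\chi(y)y),1\big).$$

For $q\in E$, let $y=\bar q-q$ and $w=-\langle q,y\rangle$. At the allocation $e\pm(y,w)$ we have $g_1=g_2=p_q$, so $p_q$ and its positive multiples are equilibrium prices.

Conversely, let $p$ be an equilibrium price, with allocation $e\pm(y,w)$. By (iv), $p\gg0$. Let $\lambda_1,\lambda_2$ be the multipliers in (2), and let $r_c=g_{1,c}/g_{2,c}$, evaluated at the allocation.

Suppose that $\chi(y)>0$. Then $y\ne0$. Since the trade has value zero, household 1 sells some good $i$ and buys some good $j$. Household 2 consumes $i$ and household 1 consumes $j$, so (2) gives
$$r_i\le\lambda_1/\lambda_2\le r_j.$$
However, $r_C=1$, and for $c\le n$ we have $r_c>1$ if $y_c<0$ and $r_c<1$ if $y_c>0$. As $i\ne j$, this gives $r_i>r_j$, a contradiction.

Hence $q=\bar q-y$ belongs to $E$, and $g_1=g_2=p_q$. Both households consume goods $1,\dots,n$, and at least one consumes good $C$. For that household, (2) shows that $p$ is a positive multiple of $p_q$. ■

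## 5 Comparison with the available results

### 5.1 Variational Inequality literature

The normal operator approach of Aussel and Hadjisavvas [2] was developed for preferences without a utility representation by Milasi and Scopelliti [16] and by Donato and Villanacci [6]. These papers start from preferences and derive a variational inequality. Proposition 5 goes the other way. Describing an intransitive consumer by a field of supporting prices is an old idea; see Mas-Colell [14] and Al-Najjar [1]. What we need in addition is to choose the field so that a prescribed bundle is the *only* maximal element, boundary bundles included. Propositions 4 and 7 provide this.

### 5.2 Economic literature

**Results with transitive preferences.** Debreu [5] obtains $C$ households with continuous, monotone, strictly convex complete preorders. Our argument for $C\le4$ follows his idea of writing excess demand as a positive combination of fixed vector fields, and that case is not new in substance.

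Geanakoplos and Polemarchakis [7] describe the restrictions on the Jacobian when there are fewer households than goods. Chiappori, Ekeland and Browning [4] need about $C/2$ households for a decomposition at a single point, under a negative semidefiniteness condition. Castro and Gothen [3] treat a class of functions on the whole open simplex, using $C$ households. In each case the number required grows with the number of goods. In Theorem 11 it does not, and Proposition 12 shows that such a bound is impossible with transitive preferences.

Mas-Colell [15] realizes every nonempty compact set of strictly positive normalized prices as an equilibrium price set, by a construction based on Debreu's decomposition. Theorem 13 does so with two households, which need not be transitive.

**Results with general preferences.** Convexity of the strict upper contour sets is the condition used by Sonnenschein [18] and in [6]. We do not require convexity of the weak upper contour sets, and this matters. The intransitive consumers of Shafer [17] satisfy that further requirement, and their demand obeys the weak axiom of revealed preference. So does that of the smooth consumers of Keiding and Tvede [11]. The proof of Proposition 12.2 uses transitivity only through (8), which follows from the weak axiom. Hence $C$ such consumers are still needed.

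**What is left open.** For Lipschitz functions on a set $Q$ with nonempty interior, the required number of households is exactly two. For continuous functions we have shown only that it lies between $2$ and $\min\{C,4\}$.

### 5.3 Superposition literature

Staircase functions, grids in general position and geometric reduction of the error come from Kolmogorov's superposition theorem [12]. Baire category entered that subject through Hedberg [8] and Kahane [9]. Sternfeld [20] studies superpositions with maps that lower dimension. In Kolmogorov's theorem, the number of terms grows with the dimension and the terms need not be injective. In Theorem 8, each shear may depend on $n-1$ variables, which keeps the number of terms bounded, and the terms take turns staying fixed, which keeps them injective. We are not aware of an earlier version of Theorem 8. It fails for $n=1$ and $Q=[0,1]$, since a finite sum of monotone functions has bounded variation.

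## 6 Appendix

**Proposition 14** *(Brouwer's invariance of domain) A continuous injective map $\mathbb R^n\to\mathbb R^n$ is open.*

**Proposition 15** *(Banach–Mazur; [10, Theorem 8.33]) Let $A$ be a subset of a nonempty topological space. Two players alternately choose nonempty open sets $U_1\supseteq V_1\supseteq U_2\supseteq V_2\supseteq\cdots$, and the second player wins if $\bigcap_kV_k\subseteq A$. The set $A$ is residual if and only if the second player has a winning strategy.*
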